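\documentclass[graybox]{svmult}

\usepackage{type1cm}
\usepackage[bottom]{footmisc}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{u^\dagger}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}

\begin{document}

\title*{On the optimal speed of fixed-point continuation for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{
We study the fixed-point continuation method for least squares problems with an arbitrary convex penalty. It makes one proximal-gradient step, with or without inertia, for each value of a geometrically decreasing penalty parameter. Let $\kappa$ be the condition number of the matrix restricted to the descent directions of the penalty. We prove that the parameter may be lowered at any rate at which the unpenalized iteration solves \emph{square linear systems} of condition number $\kappa$, and that the error then decreases at this rate down to the noise level. No restricted isometry property is needed. With inertia, every contraction factor above the conjugate gradient factor $(\kappa-1)/(\kappa+1)$ is attained, and no deterministic algorithm based on matrix-vector products can guarantee a smaller one. We also determine the cost of following the trade-off curve without inertia. An accuracy $\epsilon$ is reached in $O(\epsilon^{-3/2})$ iterations, and for the $\ell_1$ penalty this exponent cannot be improved by a better choice of the parameters.
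}

\section{Introduction}\label{sec:intro}

This paper deals with the iterative solution of the following family of penalized least squares problems.
\begin{problem}\label{problem}
For decreasing values of $\lambda>0$, solve
\begin{equation}\label{eq:problem}
\min_{u\in\R^d} F_\lambda(u)\equiv f(u)+\lambda g(u),\qquad f(u)=\tfrac12\|Au-y\|^2,
\end{equation}
where
\begin{itemize}
\item $y\in\R^m$ and $A\in\R^{m\times d}$, with $\|A\|^2\le L$;
\item $g$ is a closed proper convex function with a computable proximal mapping;
\item a minimizer $\hat u(\lambda)$ exists for every $\lambda>0$.
\end{itemize}
\end{problem}
The method we analyze starts from a minimizer for a large parameter $\lambda_0$ and then lowers the parameter after every step:
\begin{equation}\label{eq:method}
\begin{cases}
u_{-1}=u_0=\hat u(\lambda_0),\qquad \lambda_n=\lambda_0q^n,\\
u_{n+1}=\prox_{\alpha\lambda_n g}\bigl(u_n-\alpha A^*(Au_n-y)+\beta(u_n-u_{n-1})\bigr),\quad n=0,1,\ldots
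\end{cases}
\end{equation}
Here $0<q<1$, $\alpha>0$ and $\beta\ge0$. When $g$ is a norm, one can take $u_0=0$ and let $\lambda_0$ be the dual norm of $A^*y$, or any larger number. For $\beta=0$ this is the \emph{fixed-point continuation method} \cite{Hale2008,Ma2011}, in the one-step form studied by Fest et al.\ \cite{Fest2022}. The last term is Polyak's inertial term \cite{Polyak1964,Ochs2014}.

Continuation is used for two purposes. The first is to reach a small value of $\lambda$, and hence an accurate reconstruction, quickly \cite{Hale2008}. The second is to sample the trade-off curve between $f$ and $g$ along the way. Fest et al.\ prove convergence when $\lambda_n$ tends to a positive limit with summable deviations, and they suggest that one run gives the whole curve for the price of one minimizer. For both purposes the basic question is \emph{how fast the parameter may be lowered}.

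Reconstruction is only meaningful if the penalty determines the unknown in a stable way. We assume essentially nothing else.
\begin{assumption}\label{ass}
One has $y=A\ud+e$ with $\|e\|\le\delta$, where $\partial g(\ud)$ is non-empty and does not contain $0$. Moreover, for some $\sigma\in(0,\sqrt L\,]$,
\begin{equation}\label{eq:stab}
\sigma\|u-\ud\|\le\|A(u-\ud)\|+\delta\qquad\text{whenever } g(u)\le g(\ud).
\end{equation}
We write $\kappa=\sqrt L/\sigma$.
\end{assumption}
For $\delta=0$, the best $\sigma$ is the smallest singular value of $A$ on the descent cone of $g$ at $\ud$, the standard quantity of convex recovery theory \cite{Chandrasekaran2012,Amelunxen2014}. The matrix itself may have a large kernel. For a polyhedral penalty such as the $\ell_1$ norm, some $\sigma>0$ exists if and only if $\ud$ is the only minimizer of $g$ subject to $Au=y$. The term $\delta$ in (\ref{eq:stab}) also allows for ill-posed problems (Remark~\ref{rem:illposed}).

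Linear convergence of continuation has so far been proved for particular norms, under restricted eigenvalue conditions \cite{Xiao2013,Eghbali2017} or coherence conditions \cite{Jiao2017}. These are much stronger than (\ref{eq:stab}). The rate in \cite{Ndiaye2021} holds for general penalties, but it counts solved subproblems and not iterations. Under conditions like (\ref{eq:stab}), other algorithms have been used. The projected gradient method converges linearly if the value $g(\ud)$ is known \cite{Oymak2018}. Restarted accelerated schemes \cite{Roulet2020,Colbrook2022,Adcock2025} need a number of steps per digit that is proportional to a condition number, but they do not identify the best contraction factor. Approximate message passing \cite{Donoho2009} is very fast, but its guarantees concern random matrices.

Our main result, Theorem~\ref{thm:1}, reduces the analysis of (\ref{eq:method}) to that of a scalar linear recurrence. \emph{If the iteration without penalty has spectral radius less than $q$ for all square matrices with singular values in $[\sigma,\sqrt L\,]$, then method (\ref{eq:method}) has error $O(q^n)$ down to the noise level, for every $A$ and $g$ satisfying Assumption~\ref{ass}.} Apart from the borderline case, this condition on $q$ is also necessary. With suitable parameters and exact data, $N$ steps give a relative error of at most
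\begin{equation}\label{eq:headline}
20(N+1)\sqrt k\,\kappa^2\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{N}
\end{equation}
for the $\ell_1$ penalty, a $k$-sparse unknown and $\kappa\ge2$. Other penalties only change the prefactor. The factor $(\kappa-1)/(\kappa+1)$ is that of conjugate gradients for a square system, and it cannot be improved (Theorem~\ref{thm:3}). As far as we know, this is the first method that attains the exact optimal factor under condition (\ref{eq:stab}). It does so in a single loop, without restarts and without knowledge of $g(\ud)$.

The proof divides the error by $\lambda_n$ and finds an energy that decreases in these variables, in the spirit of the monotonicity formulas of Giga and Kohn \cite{Giga1985} and of Weiss \cite{Weiss1999}. The quadratic part is the usual energy of the leapfrog scheme. The energy is in general neither convex nor bounded below, but (\ref{eq:stab}) produces a barrier that the iterates cannot cross.

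For the second purpose the answer is different. Without inertia, $O(\epsilon^{-3/2})$ steps follow the trade-off curve to accuracy $\epsilon$ (Theorem~\ref{thm:2}). This improves on the count $O(\epsilon^{-2})$ that corresponds to the square-root tracking bound for general time-varying problems \cite{Kamijima2026}. The exponent $3/2$ is optimal for the $\ell_1$ penalty, even if the parameters are chosen with full knowledge of the instance (Theorem~\ref{thm:4}). One minimizer costs $O(\epsilon^{-1})$ steps, so the expectation expressed in \cite{Fest2022} fails in the worst case.

Section~\ref{sec:tradeoff} collects the facts we need about the trade-off curve. The upper bounds are proved in section~\ref{sec:convergence} and the matching lower bounds in section~\ref{sec:examples}. Section~\ref{sec:conclusions} lists what remains open.

\section{Trade-off curve}\label{sec:tradeoff}

The trade-off curve consists of the points $(g(\hat u(\lambda)),f(\hat u(\lambda)))$. We use the notation
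\begin{displaymath}
G_\lambda(u)=F_\lambda(u)-\min F_\lambda,\qquad r_\lambda=A\hat u(\lambda)-y,\qquad \rho(\lambda)=\|r_\lambda\|.
\end{displaymath}
The gap $G_\lambda(u)$ is the height of the point $(g(u),f(u))$ above the supporting line of slope $-\lambda$. The first two statements below are classical. The third is a primal version of a duality gap estimate from \cite{Ndiaye2019}.

\begin{property}\label{prop:curve}
Let $\lambda>0$, $0<\theta\le1$ and $g(u)<\infty$. Then
\begin{enumerate}
\item $G_\lambda(u)\ge\frac12\|Au-y-r_\lambda\|^2$, so $r_\lambda$ does not depend on the choice of $\hat u(\lambda)$;
\item $\theta\rho(\lambda)\le\rho(\theta\lambda)\le\rho(\lambda)$;
\item $\sqrt{2G_{\theta\lambda}(u)}\le\sqrt{2G_\lambda(u)}+(1-\theta)\rho(\lambda)$.
\end{enumerate}
\end{property}
\begin{proof}
1) Write $r=Au-y$. Since $-A^*r_\lambda\in\lambda\,\partial g(\hat u(\lambda))$, expanding $f$ around $\hat u(\lambda)$ gives $G_\lambda(u)=\frac12\|r-r_\lambda\|^2+D(u)$, where $D(u)\ge0$ is a Bregman distance of $\lambda g$.

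2) Monotonicity of $\partial g$ gives $\langle r_{\theta\lambda}-\theta r_\lambda,r_{\theta\lambda}-r_\lambda\rangle\le0$. By the Cauchy--Schwarz inequality, $(\rho(\theta\lambda)-\theta\rho(\lambda))(\rho(\theta\lambda)-\rho(\lambda))\le0$.

3) Up to an additive constant, $F_{\theta\lambda}=\theta F_\lambda+(1-\theta)f$ equals the non-negative function $\theta D(u)+\frac12\|r-\theta r_\lambda\|^2$. Hence $2G_{\theta\lambda}(u)\le2D(u)+\|r-\theta r_\lambda\|^2$. Now use the triangle inequality in $\R\times\R^m$.
\end{proof}

Next we look at the end of the curve where $\lambda$ is small. Under Assumption~\ref{ass}, put
\begin{equation}\label{eq:chi}
\psi(x)=g(\ud+x)-g(\ud),\qquad \chi=\sup_{\psi(x)<0}\frac{-\psi(x)}{\|Ax\|+\delta}.
\end{equation}
The number $\chi$ measures how much penalty can be saved per unit of residual. By (\ref{eq:stab}), $0<\chi\le\|\xi\|/\sigma$ for every $\xi\in\partial g(\ud)$. The algorithm does not use $\chi$. The next property extends (\ref{eq:stab}) to points where the penalty is too large. We write $t_+=\max(t,0)$.

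\begin{property}\label{prop:end}
Under Assumption~\ref{ass}, every $x\in\R^d$ satisfies
\begin{equation}\label{eq:end}
\psi(x)\ge-\chi(\|Ax\|+\delta),\qquad \sigma\|x\|\le\|Ax\|+\delta+\frac2\chi\,\psi(x)_+.
\end{equation}
\end{property}
\begin{proof}
Only the second inequality for $0<\psi(x)<\infty$ needs an argument. Take $x'$ with $\psi(x')<0$ and let $t=\psi(x)/|\psi(x')|$. By convexity $\psi\le0$ at $(x+tx')/(1+t)$. Applying (\ref{eq:stab}) at this point and at $x'$ yields
\begin{displaymath}
\sigma\|x\|\le\sigma\|x+tx'\|+t\sigma\|x'\|\le\|Ax\|+\delta+2t(\|Ax'\|+\delta).
\end{displaymath}
The infimum over $x'$ of the last term is $2\psi(x)/\chi$.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

The main theorem rests on two lemmas. In both we suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{eq:cond}
0\le\beta\le q^2,\qquad (1-q)\Bigl(1-\frac\beta q\Bigr)<\alpha\sigma^2,\qquad \alpha L\le(1+q)\Bigl(1+\frac\beta q\Bigr).
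\end{equation}
The margins in the last two inequalities, and the parameter value at which noise takes over, are denoted by
\begin{displaymath}
\vartheta=1-\frac{(1-q)(1-\beta/q)}{\alpha\sigma^2},\qquad
\nu=\frac{(1+q)(1+\beta/q)}{\alpha}-L,\qquad
\lambda_\delta=\frac{200\,\delta}{\vartheta^2\chi}.
\end{displaymath}
Thus $0<\vartheta<1$ and $\nu\ge0$.

For $h,h'\in\R^d$ we always write $s=(h+h')/2$ and $w=(h'-h)/2$. With $M=(1+\beta)I-\alpha A^*A$, define
\begin{align}
Q(h,h')&=\frac1{2\alpha}\Bigl[\frac{q+\beta/q}{2}\bigl(\|h\|^2+\|h'\|^2\bigr)-\langle Mh,h'\rangle\Bigr]\label{eq:Q1}\\
&=\frac12\Bigl[\|As\|^2-(1-\vartheta)\sigma^2\|s\|^2+(L+\nu)\|w\|^2-\|Aw\|^2\Bigr].\label{eq:Q2}
\end{align}
The second form follows by substituting $h=s-w$ and $h'=s+w$. By (\ref{eq:Q1}), $Q$ is symmetric and convex in each argument separately. The \emph{energy} of a triple $Z=(h,h',P)$ with $P\in\R$ is
\begin{displaymath}
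E_\lambda(Z)=Q(h,h')+P-\frac1\lambda\langle e,As\rangle .
\end{displaymath}
We evaluate it along the rescaled iterates
\begin{displaymath}
h_n=\frac{u_n-\ud}{\lambda_n},\qquad \pi_n=\frac{g(u_n)-g(\ud)}{\lambda_n},\qquad P_n=\frac{\pi_n+\pi_{n+1}}2 .
\end{displaymath}
Let $Z_n=(h_n,h_{n+1},P_n)$, and let $s_n$ and $w_n$ be the corresponding values of $s$ and $w$.

\begin{lemma}\label{lem:energy}
One has $E_{\lambda_n}(Z_n)\le E_{\lambda_n}(Z_{n-1})$ for $n\ge1$, and $E_{\lambda_0}(tZ_0)\le0$ for $0\le t\le1$.
\end{lemma}
\begin{proof}
Let $n\ge1$. By (\ref{eq:method}) there is $\xi\in\partial g(u_{n+1})$ with
\begin{equation}\label{eq:rescaled}
\alpha\xi=Mh_n-qh_{n+1}-\frac\beta q h_{n-1}+\frac\alpha{\lambda_n}A^*e .
\end{equation}
Apply the subgradient inequality at the point $\ud+q^2(u_{n-1}-\ud)$, and use that $\psi(q^2x)\le q^2\psi(x)$ for all $x$. After division by $\lambda_{n+1}$ this gives
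\begin{displaymath}
\pi_{n+1}-\pi_{n-1}\le\langle\xi,\Delta\rangle,\qquad\text{where }\Delta=h_{n+1}-h_{n-1}=2(s_n-s_{n-1}).
\end{displaymath}
Now insert (\ref{eq:rescaled}) and the identity
\begin{displaymath}
\Bigl\langle qh_{n+1}+\frac\beta qh_{n-1},\Delta\Bigr\rangle=\frac{q+\beta/q}2\bigl(\|h_{n+1}\|^2-\|h_{n-1}\|^2\bigr)+\frac{q-\beta/q}2\|\Delta\|^2 .
\end{displaymath}
The last term is non-negative because $\beta\le q^2$. We obtain
\begin{displaymath}
P_n-P_{n-1}\le Q(h_{n-1},h_n)-Q(h_n,h_{n+1})+\frac1{\lambda_n}\langle e,A(s_n-s_{n-1})\rangle,
\end{displaymath}
which is the first claim.

Since $u_{-1}=u_0$ minimizes $F_{\lambda_0}$, we have $u_1=u_0$. Hence $h_1=h_0/q$ and $\pi_1=\pi_0/q$, and
\begin{displaymath}
Q(h_0,h_1)=\frac{\|Ah_0\|^2}{2q}-\frac{(1-q^2)(1-\beta/q^2)}{4\alpha q}\|h_0\|^2\le\frac{\|Ah_0\|^2}{2q}.
\end{displaymath}
The inclusion $A^*(y-Au_0)\in\lambda_0\partial g(u_0)$ gives $\pi_0\le-\|Ah_0\|^2+\langle e,Ah_0\rangle/\lambda_0$. Therefore
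\begin{displaymath}
E_{\lambda_0}(tZ_0)\le\frac{t^2-t(1+q)}{2q}\,\|Ah_0\|^2\le0 .
\end{displaymath}
\end{proof}

The second lemma is the barrier. It shows that a triple of low energy cannot have $P=P_*$, where $P_*=\vartheta\chi^2/16$.

\begin{lemma}\label{lem:barrier}
Let $\lambda\ge\mu>0$ with $\mu\ge\lambda_\delta$. Suppose that $Z=(h,h',P)$ satisfies
\begin{equation}\label{eq:low}
\psi(\mu s)\le\mu P,\qquad E_\lambda(Z)\le\frac{5\chi\delta}{\vartheta\lambda},
\end{equation}
and that $P\le P_*$. Then
\begin{equation}\label{eq:trapped}
P\le\frac{11\chi\delta}{\vartheta\mu}<P_*,\qquad \|As\|\le\frac{5\chi}\vartheta,\qquad \nu\|w\|^2\le\frac{3\chi^2}\vartheta .
\end{equation}
\end{lemma}
\begin{proof}
Put $X=\|As\|$, $\zeta=\delta/\mu\le\vartheta^2\chi/200$ and $Y=\zeta+2P_+/\chi$. Property~\ref{prop:end} at $x=\mu s$ gives
\begin{equation}\label{eq:scaledend}
P\ge-\chi(X+\zeta),\qquad \sigma\|s\|\le X+Y .
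\end{equation}
By Young's inequality and $P\le P_*$,
\begin{displaymath}
(1-\vartheta)(X+Y)^2\le\Bigl(1-\frac\vartheta2\Bigr)X^2+\frac2\vartheta Y^2,\qquad
Y^2\le2\zeta^2+\frac{8P_+^2}{\chi^2}\le2\zeta^2+\frac\vartheta2P_+ .
\end{displaymath}
Insert these bounds in (\ref{eq:Q2}), and use (\ref{eq:low}) together with $\delta/\lambda\le\zeta$. The result is
\begin{equation}\label{eq:key}
\frac\vartheta4X^2+\frac\nu2\|w\|^2+P-\frac12P_+\le\zeta X+\frac{5\chi\zeta+2\zeta^2}\vartheta .
\end{equation}
If $P>0$, then $\zeta X-\vartheta X^2/4\le\zeta^2/\vartheta$ shows that $P\le(10\chi\zeta+6\zeta^2)/\vartheta$. So in all cases $P\le11\chi\zeta/\vartheta\le0.055\,\vartheta\chi^2<P_*$.

By (\ref{eq:scaledend}) we also have $P-P_+/2\ge-\chi(X+\zeta)$. Thus (\ref{eq:key}) implies
\begin{displaymath}
\frac\vartheta4X^2+\frac\nu2\|w\|^2\le1.005\,\chi X+0.04\,\frac{\chi^2}\vartheta ,
\end{displaymath}
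and the other two bounds follow from this quadratic inequality.
\end{proof}

The estimates are simplest for the average $\bar u_n=(qu_n+u_{n+1})/(1+q)$ of two consecutive iterates.

\begin{theorem}\label{thm:1}
Let Assumption~\ref{ass} and condition (\ref{eq:cond}) hold, and let $(u_n)$ be generated by (\ref{eq:method}). For every $n\ge0$ with $\lambda_{n+1}\ge\lambda_\delta$, and so for every $n$ when $\delta=0$,
\begin{equation}\label{eq:rate}
\|\bar u_n-\ud\|\le\frac{5\chi\lambda_0\,q^n+23\,\delta}{\vartheta\sigma},\qquad
g(\bar u_n)\le g(\ud)+\frac{11\chi\delta}\vartheta .
\end{equation}
If $\nu>0$, then for the same $n$
\begin{equation}\label{eq:ratelast}
\|u_n-\ud\|\le\Bigl(\frac6{\vartheta\sigma}+\sqrt{\frac3{\vartheta\nu}}\Bigr)\chi\lambda_0\,q^n .
\end{equation}
Finally, suppose that $\lambda_1\ge\lambda_\delta>0$ and $\tau\ge1+1000/(q^2\vartheta^3)$. Then the discrepancy criterion $\|A\bar u_n-y\|\le\tau\delta$ is first met at an index $n\le\log(\lambda_0/\lambda_\delta)/\log(1/q)$, and at this index $\|\bar u_n-\ud\|\le2\tau\delta/\sigma$.
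\end{theorem}
\begin{proof}
Let $\mu_n=2q\lambda_n/(1+q)\in[\lambda_{n+1},\lambda_n]$. Then $\mu_ns_n=\bar u_n-\ud$, and convexity of $g$ gives
\begin{equation}\label{eq:epi}
\psi(\mu_ns_n)\le\mu_nP_n .
\end{equation}
We show by induction that $Z_n$ satisfies (\ref{eq:low}) and (\ref{eq:trapped}) with $(\lambda,\mu)=(\lambda_n,\mu_n)$, as long as $\lambda_{n+1}\ge\lambda_\delta$.

It is enough to find a continuous path $Z(t)$, $0\le t\le1$, that satisfies (\ref{eq:low}) with these parameters, starts with $P<P_*$ and ends at $Z_n$. Indeed, by Lemma~\ref{lem:barrier} its last component never equals $P_*$. So $P_n<P_*$, and the lemma applies to $Z_n$.

For $n=0$ take $Z(t)=tZ_0$. The first inequality in (\ref{eq:low}) follows from (\ref{eq:epi}), convexity and $\psi(0)=0$. The second follows from Lemma~\ref{lem:energy}.

For $n\ge1$ take
\begin{displaymath}
Z(t)=\bigl(h_n,\ (1-t)h_{n-1}+th_{n+1},\ (1-t)P_{n-1}+tP_n\bigr).
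\end{displaymath}
The path starts at $Z_{n-1}$, with the first two components exchanged, and $P_{n-1}<P_*$. Since $\psi(\mu_ns_{n-1})\le q\,\psi(\mu_{n-1}s_{n-1})\le\mu_nP_{n-1}$, the first inequality in (\ref{eq:low}) holds at both ends of the path, and hence for all $t$. Lemma~\ref{lem:energy} and the induction hypothesis give
\begin{displaymath}
E_{\lambda_n}(Z_n)\le E_{\lambda_n}(Z_{n-1})\le E_{\lambda_{n-1}}(Z_{n-1})+\Bigl(\frac\delta{\lambda_n}-\frac\delta{\lambda_{n-1}}\Bigr)\|As_{n-1}\|\le\frac{5\chi\delta}{\vartheta\lambda_n}.
\end{displaymath}
Only one argument of $Q$ moves along the path, so $t\mapsto E_{\lambda_n}(Z(t))$ is convex. The second inequality in (\ref{eq:low}) therefore holds for all $t$ as well. This completes the induction.

The bound on $g(\bar u_n)$ follows from (\ref{eq:epi}) and (\ref{eq:trapped}). Together with Property~\ref{prop:end} we find
\begin{equation}\label{eq:two}
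\|A(\bar u_n-\ud)\|\le\frac{5\chi\lambda_n}\vartheta,\qquad
\sigma\|\bar u_n-\ud\|\le\|A(\bar u_n-\ud)\|+\frac{23\,\delta}\vartheta ,
\end{equation}
which proves (\ref{eq:rate}). By (\ref{eq:scaledend}) and (\ref{eq:trapped}), $\sigma\|s_n\|\le6\chi/\vartheta$. Since $u_n-\ud=\lambda_n(s_n-w_n)$, this gives (\ref{eq:ratelast}).

For the last claim, the largest $n$ with $\lambda_{n+1}\ge\lambda_\delta$ has $\lambda_n<\lambda_\delta/q^2$. By the first bound in (\ref{eq:two}), the criterion is met at this index or earlier. When it is first met, the second bound gives $\sigma\|\bar u_n-\ud\|\le(\tau+1+23/\vartheta)\delta\le2\tau\delta$.
\end{proof}

The best choice of the three parameters requires only $L$ and an upper bound for $\kappa$.

\begin{corollary}\label{cor:1}
Under Assumption~\ref{ass}, let $\bar\kappa>\kappa$ and choose
\begin{equation}\label{eq:param}
q=\frac{\bar\kappa-1}{\bar\kappa+1},\qquad \beta=q^2,\qquad \alpha=\frac{(1+q)^2}L .
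\end{equation}
Then Theorem~\ref{thm:1} applies with $\vartheta=1-\kappa^2/\bar\kappa^2$. In particular, if $\delta=0$, $\kappa\ge2$ and $\bar\kappa=\kappa(1+1/N)$ for some $N\ge1$, then
\begin{equation}\label{eq:optimal}
\|\bar u_N-\ud\|\le20(N+1)\,\frac{\chi\lambda_0}\sigma\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^N .
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows by substitution in (\ref{eq:cond}). For the second, note that $\vartheta\ge1/(N+1)$. The derivative of $\log\frac{t-1}{t+1}$ is $2/(t^2-1)$, so $q^N$ exceeds $(\frac{\kappa-1}{\kappa+1})^N$ by a factor of at most $\exp(2\kappa/(\kappa^2-1))<4$.
\end{proof}

If $g=\|\cdot\|_1$ and $\ud$ has $k$ non-zero entries, then $\chi\le\sqrt k/\sigma$, and $\lambda_0=\|A^*y\|_\infty\le L\|\ud\|$ is admissible. In this case (\ref{eq:optimal}) gives (\ref{eq:headline}).

\begin{remark}\label{rem:sharp}
Without the penalty, iteration (\ref{eq:method}) acts on an eigenvector of $A^*A$ with eigenvalue $t$ through the polynomial $z^2-(1+\beta-\alpha t)z+\beta$. Its roots lie in the disc $|z|<q$ exactly when $\beta<q^2$ and the polynomial is positive at $\pm q$. Requiring this for all $t\in[\sigma^2,L]$ is condition (\ref{eq:cond}) with strict upper bounds on $\beta$ and $\alpha L$. This is the form of Theorem~\ref{thm:1} stated in the introduction. For the method of \cite{Fest2022}, with $\beta=0$ and $\alpha=1/L$, the condition is simply $q>1-\kappa^{-2}$.

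The condition cannot be relaxed. Take $d=1$, $A=\sqrt t$, $g(u)=u$ and $\delta=0$. Then
\begin{displaymath}
\sum_{n\ge0}(u_{n+1}-u_n)z^n=\frac{\alpha\lambda_0(1-q)z}{(1-qz)\bigl(1-(1+\beta-\alpha t)z+\beta z^2\bigr)} .
\end{displaymath}
No pole cancels, so the error is not $O(q^n)$ if a root has modulus larger than $q$.
\end{remark}

\begin{remark}\label{rem:gauss}
Let $A$ have independent standard Gaussian entries, and let $m_0$ be the statistical dimension of the descent cone of $g$ at $\ud$. Gordon's inequalities (see \cite{Chandrasekaran2012,Tropp2015}) show that, with probability at least $1-2e^{-t^2/2}$, one may take
\begin{displaymath}
\sigma=\sqrt{m-1}-\sqrt{m_0}-t,\qquad \sqrt L=\sqrt d+\sqrt m+t,
\end{displaymath}
provided that this $\sigma$ is positive. On the other hand, when $m_0-m$ is a large multiple of $\sqrt d$, minimizing $g$ subject to $Au=A\ud$ fails with high probability \cite{Amelunxen2014}. So for every convex penalty, continuation converges linearly all the way to the phase transition of the convex program. This includes plain iterative soft thresholding.
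\end{remark}

\begin{remark}\label{rem:illposed}
The proof of Theorem~\ref{thm:1} is valid in Hilbert spaces, and it covers ill-posed problems. Suppose that the modulus of continuity
\begin{displaymath}
\omega(\delta)=\sup\{\|u-\ud\|\ :\ g(u)\le g(\ud),\ \|A(u-\ud)\|\le\delta\}
\end{displaymath}
is finite. The data $A\ud$ are compatible with every $u$ in this set, so no method can guarantee an error below $\omega(\delta)/2$ for all of them. Shrinking $u-\ud$ by the factor $\delta/(\|A(u-\ud)\|+\delta)$ shows that (\ref{eq:stab}) holds with $\sigma=\delta/\omega(\delta)$. For small $\delta$ one also has $\sigma\le\sqrt L$, and $\lambda_1\ge\lambda_\delta$ for the choice (\ref{eq:param}) with $\bar\kappa=2\kappa$. The discrepancy criterion, with an absolute constant $\tau$, then gives the order-optimal error $2\tau\,\omega(\delta)$ after
\begin{displaymath}
O\Bigl(\frac{\sqrt L\,\omega(\delta)}\delta\,\log\frac1\delta\Bigr)
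\end{displaymath}
iterations. Up to the logarithm, this is the count for conjugate gradients in the linear theory \cite{Engl1996}. Neither strong convexity of $g$ nor a source condition, as in \cite{Molinari2022}, is required.
\end{remark}

We now turn to the second use of continuation, and ask that every iterate be close to the trade-off curve.

\begin{theorem}\label{thm:2}
Let $(u_n)$ be generated by (\ref{eq:method}) with $\beta=0$ and $\alpha\le1/L$.
\begin{enumerate}
\item Let $\epsilon>0$, $0<\lambda_{\min}<\lambda_0$ and $q=(\lambda_{\min}/\lambda_0)^{1/N}$. Suppose that each $u_n$ with $n<N$ is within distance $R$ of a minimizer of $F_{\lambda_n}$, and that
\begin{equation}\label{eq:N}
N\ge\frac{3\rho(\lambda_0)}{\sqrt\epsilon}\Bigl(1+\frac{R^2}{\alpha\epsilon}\Bigr)\log\frac{\lambda_0}{\lambda_{\min}} .
\end{equation}
Then $G_\lambda(u_{n+1})\le\epsilon$ for all $n<N$ and all $\lambda\in[\lambda_{n+1},\lambda_n]$.
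\item Let Assumption~\ref{ass} hold, let $0<\eta\le1/2$, and suppose that $1-q\le\alpha\sigma^2\eta^3/300$. Then $G_\lambda(u_{n+1})\le\eta^2f(\hat u(\lambda))$ for all $n$ with $\rho(\lambda_n)\ge2\delta$ and all $\lambda\in[\lambda_{n+1},\lambda_n]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use the same one-step estimate. Suppose that $G_{\lambda_n}(u_n)\le\epsilon$, that $\hat u$ minimizes $F_{\lambda_n}$, and that $t\in[0,1]$ satisfies $t\|u_n-\hat u\|^2\le\alpha\epsilon$. For every $z$ one has $F_{\lambda_n}(u_{n+1})\le F_{\lambda_n}(z)+\|z-u_n\|^2/(2\alpha)$, see \cite[Lemma~2.3]{Beck2009}. The choice $z=(1-t)u_n+t\hat u$ gives $G_{\lambda_n}(u_{n+1})\le(1-t/2)\epsilon$. By Property~\ref{prop:curve},
\begin{equation}\label{eq:onestep}
\sqrt{2G_\lambda(u_{n+1})}\le\Bigl(1-\frac t4\Bigr)\sqrt{2\epsilon}+(1-q)\rho(\lambda_n),\qquad \lambda\in[\lambda_{n+1},\lambda_n].
\end{equation}
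We argue by induction, starting from $G_{\lambda_0}(u_0)=0$.

1) Take $t=(1+R^2/(\alpha\epsilon))^{-1}$. We have $1-q\le N^{-1}\log(\lambda_0/\lambda_{\min})$ and $\rho(\lambda_n)\le\rho(\lambda_0)$. So by (\ref{eq:N}) the right-hand side of (\ref{eq:onestep}) is at most $\sqrt{2\epsilon}$.

2) Write $\rho=\rho(\lambda_n)\ge2\delta$ and take $\epsilon=\eta^2\rho^2/2$. Let $u$ be any point with $G_{\lambda_n}(u)\le\epsilon$. Property~\ref{prop:curve} gives
\begin{displaymath}
\delta\le\tfrac12\rho\le\|Au-y\|\le\tfrac32\rho,\qquad G_{\lambda_n}(\ud)\ge\tfrac12(\rho-\delta)^2\ge\epsilon .
\end{displaymath}
Thus $f(u)\ge f(\ud)$ and $F_{\lambda_n}(u)\le F_{\lambda_n}(\ud)$, so $g(u)\le g(\ud)$. By (\ref{eq:stab}), $\sigma\|u-\ud\|\le5\rho/2$. This applies to both $u_n$ and $\hat u$. Hence $\|u_n-\hat u\|\le5\rho/\sigma$, and we may take $t=\alpha\sigma^2\eta^2/50$. Since $1-q\le\eta t/6$, the right-hand side of (\ref{eq:onestep}) is at most $\eta q\rho\le\eta\rho(\lambda)$.
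\end{proof}

The first part does not use Assumption~\ref{ass}. If $g$ is a norm, then $F_{\lambda_n}(u_n)$ is non-increasing, so one may take for $R$ the diameter of the set $\{g\le F_{\lambda_0}(u_0)/\lambda_{\min}\}$. The second part, with $\alpha=1/L$, gives the curve to a fixed \emph{relative} accuracy, down to the noise level, in $O(\kappa^2)$ iterations per decade of $\lambda$.

\section{Worst-case examples}\label{sec:examples}

\subsection{Recovering the unknown}

The first example shows that the factor in (\ref{eq:optimal}) is optimal. It is the classical resisting oracle argument for linear equations \cite{Nemirovsky1992}, which we include because the exact exponent matters here. For randomized algorithms, see \cite{Derezinski2026}, where a constant factor is lost in the exponent.

\begin{theorem}\label{thm:3}
Let $\kappa>1$, $q_*=(\kappa-1)/(\kappa+1)$, $d\ge3N+3$, and let $g$ be any norm on $\R^d$. Consider a deterministic algorithm that knows $g$, $y$, $\sigma$ and $L$, and that makes at most $N$ products with $A$ and at most $N$ with $A^*$. There is an instance satisfying Assumption~\ref{ass}, with $\delta=0$ and $\sqrt L/\sigma=\kappa$, on which its output $u$ obeys
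\begin{displaymath}
\|u-\ud\|\ge\sqrt{1-q_*^2}\;q_*^{N+1}\,\|\ud\| .
\end{displaymath}
\end{theorem}
\begin{proof}
For orthonormal vectors $v_0,\ldots,v_{N+1}$, let
\begin{displaymath}
A=I-q_*\sum_{j=0}^Nv_{j+1}v_j^*,\qquad y=v_0,\qquad \ud=\sum_{j=0}^{N+1}q_*^jv_j .
\end{displaymath}
Then $A\ud=y$, and one may take $\sigma=1-q_*$ and $\sqrt L=1+q_*$.

Fix $v_0$. When the algorithm asks for its $j$-th product with $A$, choose $v_j$ orthogonal to $v_0,\ldots,v_{j-1}$ and to all vectors submitted so far, including the current one. At the end, choose the remaining $v_j$ in the same way, and orthogonal to the output as well. This is possible because $d\ge3N+3$. Each answer involves only vectors that have already been chosen, so all answers agree with the final matrix. Finally, $\langle\ud-u,v_{N+1}\rangle=q_*^{N+1}$ and $\|\ud\|^2\le1/(1-q_*^2)$.
\end{proof}

For the $\ell_1$ penalty, computing $\bar u_N$ takes at most $N$ products of each kind. So for fixed $\kappa\ge2$, the bounds in (\ref{eq:headline}) and Theorem~\ref{thm:3} differ only by a factor $O(N\sqrt d)$.

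\subsection{Following the trade-off curve}

The second example shows that (\ref{eq:N}) is optimal. It has many slow coordinates. Each of them must be switched on for some value of $\lambda$, and no choice of the parameters can feed more than a bounded amount into all of them together.

\begin{theorem}\label{thm:4}
Let $K\ge2$ be even and $\epsilon=1/(400K^2)$. There are a number $\lambda_{\min}>0$ and an instance of Problem~\ref{problem} with $g=\|\cdot\|_1$, $\|A\|\le2$ and $\|y\|\le7$, for which $u_0=0$ minimizes $F_{3\lambda_{\min}}$ and the following holds. Let
\begin{displaymath}
u_{n+1}=\prox_{\alpha_n\lambda_ng}\bigl(u_n-\alpha_nA^*(Au_n-y)\bigr),
\end{displaymath}
with arbitrary $\lambda_n\ge\lambda_{\min}$, not necessarily monotone, and arbitrary $\alpha_n\in(0,2/\|A\|^2]$.
\begin{enumerate}
\item The iterates stay in a fixed set of diameter at most $8$, which contains a minimizer of $F_\lambda$ for every $\lambda\ge\lambda_{\min}$.
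\item If $\min_{n\le N}G_\lambda(u_n)\le\epsilon$ for every $\lambda\in[\lambda_{\min},3\lambda_{\min}]$, then $N\ge K^3=(400\,\epsilon)^{-3/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first build a weighted and unnormalized instance with $\lambda_{\min}=1$. Its unknowns are $a,b\in\R^K$ and $x\in\R^{K-1}$, and its Euclidean coordinates are $z=(a,b,\sqrt K\,x)$. Let $\bar a$ be the mean of the $a_j$. Put $t_j=x_j-a_j+a_{j+1}$ for $0<j<K$, and $t_0=t_K=0$. Define
\begin{align*}
f(z)&=\frac K2(\bar a-6)^2+\frac12\sum_j(a_j+b_j-3)^2+\frac1{32K}\sum_jt_j^2,\\
g(z)&=\sum_j\Bigl(5+\frac jK\Bigr)|a_j|+\sum_j|b_j|+\frac1{400K}\sum_j|x_j| .
\end{align*}
Then $f(z)=\frac12\|Bz-y\|^2$ with $\|y\|^2=45K$. The three blocks of rows of $B$ have squared norms $1$, $2$ and at most $1$. So $2\le\|B\|^2\le4$, and every admissible step size is at most $1$. The optimality conditions show that $z=0$ is a minimizer for $\lambda=3$.

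\emph{Step 1: an invariant set.} Let $\mathcal C$ be the set defined by
\begin{displaymath}
4\ge a_1\ge\cdots\ge a_K\ge0,\qquad 0\le b_1\le\cdots\le b_K\le2,\qquad x\ge0,\quad\sum_jx_j\le4 .
\end{displaymath}
It contains $0$, and its squared diameter is at most $16K+4K+32K<64K$. On $\mathcal C$ we have $|t_j|\le4$, so $\phi_j=(t_j-t_{j-1})/(16K)$ satisfies $|\phi_j|\le1/(2K)$.

Make one step from a point of $\mathcal C$, with $\alpha\le1$ and $\lambda\ge1$. Before thresholding, the $a$- and $x$-entries are non-negative and the $b$-entries are at least $-\alpha\lambda$. Hence, with $\gamma=\alpha/(16K^2)$, the new point satisfies
\begin{align}
a_j^+&=\bigl((1-\alpha)a_j+\alpha\,[\,9-\bar a-b_j+\phi_j-\lambda(5+j/K)\,]\bigr)_+,\nonumber\\
b_j^+&=\bigl((1-\alpha)b_j+\alpha\,[\,3-a_j-\lambda\,]\bigr)_+,\nonumber\\
0\le x_j^+&\le(1-\gamma)x_j+\gamma(a_j-a_{j+1}).\label{eq:inflow}
\end{align}
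The first square bracket is at most $4$ and non-increasing in $j$. The second is at most $2$ and non-decreasing in $j$. Also $\sum_j(a_j-a_{j+1})\le4$. So $\mathcal C$ is invariant. It is closed, and the proximal-gradient method converges for fixed $\lambda$ and $\alpha=1/4$. Hence $\mathcal C$ contains a minimizer for every $\lambda\ge1$.

By (\ref{eq:inflow}), the increases of all the $x_j$ in one step add up to at most $4\gamma\le1/(4K^2)$. If $x^{(n)}$ denotes the $x$-part of the $n$-th iterate, it follows that
\begin{equation}\label{eq:budget}
\sum_j\max_{n\le N}x_j^{(n)}\le\frac N{4K^2}.
\end{equation}

\emph{Step 2: each slow coordinate is needed.} Fix $1\le k\le K/2$ and let
\begin{displaymath}
\lambda=\frac{6-3k/K}{4+1/(2K)+k^2/(2K^2)}\in\Bigl[1,\frac32\Bigr],\qquad \epsilon'=\frac1{400K}.
\end{displaymath}
We claim that $G_\lambda(z)\le\epsilon'$ implies $x_k\ge1/2$. Let $\Phi(a,b)$ be the cost $f+\lambda g$ without the last term of $f$ and the last term of $g$. Put $c_j=\lambda(1+(j-k-\frac12)/K)$ and
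\begin{displaymath}
(a_j^\circ,b_j^\circ)=(3-c_j,0)\quad\text{for } j\le k,\qquad (a_j^\circ,b_j^\circ)=(0,3-\lambda)\quad\text{for } j>k .
\end{displaymath}
The value of $\lambda$ was chosen so that $6-\bar a^\circ=\lambda(4+(k+\frac12)/K)$. At this point, the negative gradient of the smooth part of $\Phi$ with respect to $(a_j,b_j)$ is therefore
\begin{displaymath}
\bigl(\lambda(5+j/K),\ c_j\bigr)\quad\text{for } j\le k,\qquad \bigl(\lambda(5+(k+\tfrac12)/K),\ \lambda\bigr)\quad\text{for } j>k .
\end{displaymath}
It equals the threshold at each positive coordinate. At each zero coordinate it is positive and at least $1/(2K)$ below the threshold. So $(a^\circ,b^\circ)$ minimizes $\Phi$, and
\begin{equation}\label{eq:growth}
\Phi(a,b)-\min\Phi\ge\frac12(a_k+b_k-a_k^\circ)^2+\frac{|b_k|+|a_{k+1}|}{2K}.
\end{equation}
The choice $x_j=a_j^\circ-a_{j+1}^\circ$ makes all $t_j$ vanish and has $\sum_j|x_j|\le3$. This shows that $\min F_\lambda\le\min\Phi+5\epsilon'$. Thus $G_\lambda(z)\le\epsilon'$ implies $\Phi(a,b)-\min\Phi+t_k^2/(32K)\le6\epsilon'$, and by (\ref{eq:growth})
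\begin{displaymath}
|a_k+b_k-a_k^\circ|\le0.18,\qquad |b_k|+|a_{k+1}|\le0.03,\qquad |t_k|\le0.7 .
\end{displaymath}
Since $a_k^\circ\ge3/2$, we get $x_k=t_k+a_k-a_{k+1}\ge1/2$, as claimed.

If every $\lambda\in[1,3]$ has an iterate with gap at most $\epsilon'$, the left-hand side of (\ref{eq:budget}) is therefore at least $K/4$. This gives $N\ge K^3$.

\emph{Step 3: removing the weights.} In the coordinates $z$, the smallest weight in $g$ is $\omega_0=1/(400K^{3/2})$. Every weight has the form $\omega_0\sqrt{m_i}$ with an integer $m_i$, namely $400^2K(5K+j)^2$, $400^2K^3$ or $1$. Let $J$ be the isometry that replaces $z_i$ by $m_i$ entries equal to $z_i/\sqrt{m_i}$, and let $A=BJ^*$. Then
\begin{displaymath}
\|A\|=\|B\|,\qquad \omega_0\|Jz\|_1=g(z),\qquad \omega_0\|u\|_1\ge g(J^*u).
\end{displaymath}
So $\frac12\|Au-y\|^2+\lambda\omega_0\|u\|_1$ has the same minimum value as the weighted cost. Its iterates from $0$ are the images under $J$ of the weighted iterates. Finally, divide $u$, $y$ and the parameter by $\sqrt K$. This divides all gaps by $K$ and proves the theorem with $\lambda_{\min}=\omega_0/\sqrt K$.
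\end{proof}

On this instance, any single minimizer is found to accuracy $\epsilon$ in $128/\epsilon$ proximal-gradient steps \cite[Theorem~3.1]{Beck2009}, and by Theorem~\ref{thm:2} the geometric sequence gives the whole curve in $O(\epsilon^{-3/2})$ steps. With fewer than $(400\,\epsilon)^{-3/2}$ steps, all the points $(g(u_n),f(u_n))$ lie more than $\epsilon$ above one supporting line of the curve. Interpolating between them therefore does not help.

\section{Conclusions}\label{sec:conclusions}

We have determined how fast the penalty parameter may be lowered in fixed-point continuation. For reconstruction, the limit is the spectral radius of the underlying linear iteration, computed with the restricted singular value $\sigma$ in place of the ordinary one. With inertia the method reaches the optimal factor $(\kappa-1)/(\kappa+1)$. Thus an underdetermined problem with a convex penalty has the same optimal rate as a square linear system with the same condition number.

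For following the trade-off curve without inertia, the geometric sequence is optimal in the worst case, and the cost is the power $3/2$ of the cost of one minimizer. This lower bound does not apply to accelerated methods: by Property~\ref{prop:curve}, a grid of $O(\epsilon^{-1/2})$ parameter values suffices, and the method of \cite{Beck2009} needs $O(\epsilon^{-1/2})$ steps for each.

Some limitations remain. The choice (\ref{eq:param}) needs an upper bound for $\kappa$, whereas conjugate gradients adapt to the spectrum. We do not know whether the optimal factor can be reached without such a bound. We have also made no attempt to optimize the constants in the noise estimates, and the value of $\tau$ in Theorem~\ref{thm:1} is far larger than one would use in practice.

\begin{thebibliography}{99}

\bibitem{Adcock2025} Adcock, B., Colbrook, M.J., Neyra-Nesterenko, M.: Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. Found. Comput. Math. (2025)

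\bibitem{Amelunxen2014} Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference \textbf{3}, 224--294 (2014)

\bibitem{Beck2009} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. \textbf{2}, 183--202 (2009)

\bibitem{Chandrasekaran2012} Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S.: The convex geometry of linear inverse problems. Found. Comput. Math. \textbf{12}, 805--849 (2012)

\bibitem{Colbrook2022} Colbrook, M.J.: WARPd: a linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions. SIAM J. Imaging Sci. \textbf{15}, 1539--1575 (2022)

\bibitem{Derezinski2026} Derezi\'nski, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

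\bibitem{Donoho2009} Donoho, D.L., Maleki, A., Montanari, A.: Message-passing algorithms for compressed sensing. Proc. Natl. Acad. Sci. USA \textbf{106}, 18914--18919 (2009)

\bibitem{Eghbali2017} Eghbali, R., Fazel, M.: Decomposable norm minimization with proximal-gradient homotopy algorithm. Comput. Optim. Appl. \textbf{66}, 345--381 (2017)

\bibitem{Engl1996} Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)

\bibitem{Fest2022} Fest, J.B., Heikkil\"a, T., Loris, I., Martin, S., Ratti, L., Rebegoldi, S., Sarnighausen, G.: On a fixed-point continuation method for a convex optimization problem. arXiv:2212.12256 (2022)

\bibitem{Giga1985} Giga, Y., Kohn, R.V.: Asymptotically self-similar blow-up of semilinear heat equations. Comm. Pure Appl. Math. \textbf{38}, 297--319 (1985)

\bibitem{Hale2008} Hale, E.T., Yin, W., Zhang, Y.: Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. SIAM J. Optim. \textbf{19}, 1107--1130 (2008)

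\bibitem{Jiao2017} Jiao, Y., Jin, B., Lu, X.: Iterative soft/hard thresholding with homotopy continuation for sparse recovery. IEEE Signal Process. Lett. \textbf{24}, 784--788 (2017)

\bibitem{Kamijima2026} Kamijima, T., Marumo, N., Takeda, A.: Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425 (2026)

\bibitem{Ma2011} Ma, S., Goldfarb, D., Chen, L.: Fixed point and Bregman iterative methods for matrix rank minimization. Math. Program. \textbf{128}, 321--353 (2011)

\bibitem{Molinari2022} Molinari, C., Massias, M., Rosasco, L., Villa, S.: Iterative regularization for low complexity regularizers. arXiv:2202.00420 (2022)

\bibitem{Ndiaye2019} Ndiaye, E., Le, T., Fercoq, O., Salmon, J., Takeuchi, I.: Safe grid search with optimal complexity. In: Proc. 36th International Conference on Machine Learning (2019)

\bibitem{Ndiaye2021} Ndiaye, E., Takeuchi, I.: Continuation path with linear convergence rate. arXiv:2112.05104 (2021)

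\bibitem{Nemirovsky1992} Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity \textbf{8}, 153--175 (1992)

\bibitem{Ochs2014} Ochs, P., Chen, Y., Brox, T., Pock, T.: iPiano: inertial proximal algorithm for nonconvex optimization. SIAM J. Imaging Sci. \textbf{7}, 1388--1419 (2014)

\bibitem{Oymak2018} Oymak, S., Recht, B., Soltanolkotabi, M.: Sharp time--data tradeoffs for linear inverse problems. IEEE Trans. Inform. Theory \textbf{64}, 4129--4158 (2018)

\bibitem{Polyak1964} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. \textbf{4}(5), 1--17 (1964)

\bibitem{Roulet2020} Roulet, V., Boumal, N., d'Aspremont, A.: Computational complexity versus statistical performance on sparse recovery problems. Inf. Inference \textbf{9}, 1--32 (2020)

\bibitem{Tropp2015} Tropp, J.A.: Convex recovery of a structured signal from independent random linear measurements. In: Sampling Theory, a Renaissance, pp. 67--101. Birkh\"auser (2015)

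\bibitem{Weiss1999} Weiss, G.S.: A homogeneity improvement approach to the obstacle problem. Invent. Math. \textbf{138}, 23--50 (1999)

\bibitem{Xiao2013} Xiao, L., Zhang, T.: A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim. \textbf{23}, 1062--1091 (2013)

\end{thebibliography}

\end{document}
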